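# On the Label Complexity of Disambiguation: No Label Space Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a learnable partial concept class can be completed to a learnable total class when the label space is infinite. Finitely many labels are known to be insufficient, but the known counterexamples are all repaired by countably many labels. We prove that no label space suffices in general: for every label set there is a binary partial class of VC-dimension one whose disambiguations over that set all have infinite Daniely–Shalev-Shwartz (DS) dimension. The class is Gap Hamming over a large alphabet, and we determine its label complexity exactly. An infinite number $\lambda$ of labels suffices if and only if the alphabet has fewer than $\lambda^{+\omega}$ letters. The lower bound extends to halfspaces with margin.

Over the real alphabet, no Borel disambiguation with countably many labels is learnable. In contrast, under the continuum hypothesis, countably many labels suffice for every learnable class with at most continuum many points and concepts. Whether such classes always have learnable disambiguations with countably many labels is therefore independent of ZFC.

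## 1. Introduction

Many learning problems are easy only because the data obey a promise, such as a margin condition. Alon et al. (2021) model a promise by a *partial concept*, which is undefined wherever the promise fails. Their basic separation shows that the model is more expressive than the classical one: some learnable partial class has no learnable binary completion, or *disambiguation*.

Infinite label spaces put this separation in doubt. If each concept fills its undefined region with a private label, then learnability is preserved (Pabbaraju, 2024). Xu et al. (2026) call this the Disambiguation Paradox: the class of Alon et al. cannot be completed with two labels, but it can be completed with labels in $\mathbb N$. The same is true of the later counterexamples. It is thus conceivable that one fixed label space, such as $\mathbb N$ or $\mathbb R$, makes partial concepts unnecessary.

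---
**Question 1**

*Is there a label space over which every learnable binary partial class has a learnable disambiguation?*

---

We show that there is none. Our counterexample is the Gap Hamming class over an alphabet $\Sigma$. A concept is a word. It assigns $1$ to nearby words and $0$ to distant ones, and it is undefined elsewhere. This class has VC-dimension one, and we compute exactly how many labels its learnable disambiguations need (Theorem 4.2). That number grows without bound as $\Sigma$ grows. When $|\Sigma|$ is a limit cardinal, private labels are optimal. Halfspaces with margin also defeat every fixed label space (Theorem 5.2).

Classes used in practice are described by real parameters, and their labels are finite strings. This leads to a more concrete question.

---
**Question 2**

*Do countably many labels suffice when instances and concepts are described by real numbers?*

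---

For Borel disambiguation schemes the answer is no (Theorem 5.3). **For arbitrary schemes the answer is independent of ZFC.** It is yes for all learnable classes if the continuum hypothesis holds. For Gap Hamming over $\mathbb R$, it is yes precisely when $2^{\aleph_0}<\aleph_\omega$.

The lower bounds cannot come from counting patterns. With infinitely many labels, a class of DS-dimension one can have infinitely many patterns on a single point. We instead duplicate letters repeatedly in a way that the disambiguation cannot detect. Each duplication either produces a shattered set or decreases a potential.

### 1.1. Related Works

**Disambiguation.** After Alon et al. (2021), Cheung et al. (2023) gave a counterexample of Littlestone dimension at most two. Moran et al. (2026) gave a direct one of Littlestone dimension one. Closest to our work, Bourneuf et al. (2026) prove by finite Ramsey theory that binary Gap Hamming and margin halfspaces have no binary disambiguation of bounded VC-dimension. We share their plan of finding a homogeneous substructure and then many independent label changes inside it. Xu et al. (2026) define the disambiguation number and give a quasi-polynomial lower bound for it on finite domains. All these lower bounds concern finitely many labels. To our knowledge, ours are the first that apply to infinitely many.

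**Set theory and learning.** Ben-David et al. (2019) showed that learnability in the "estimating the maximum" model can be independent of ZFC. Independence is also known for bandit learning (Hanneke & Yang, 2023), proper multiclass learning (Asilis et al., 2025), and deterministic proper positive-only learning (Ben-David et al., 2026). In our setting the partial class is learnable in ZFC, and the undecidable statement is that a learnable total class extends it. Like Ben-David et al. (2019), we use an induction of Kuratowski (1951) for an upper bound. Our lower bound uses the combinatorial core of Shelah's (1977) two-cardinal theorem; see also Baldwin & Laskowski (2019). We include a proof of the form we need.

## 2. Preliminaries

We work in ZFC and write $[n]=\{1,\dots,n\}$. The letter $\lambda$ always denotes an infinite cardinal. Its $m$-th successor is $\lambda^{+m}$, and $\lambda^{+\omega}=\sup_m\lambda^{+m}$. Thus $\aleph_0^{+\omega}=\aleph_\omega$. The continuum hypothesis (CH) states that $2^{\aleph_0}=\aleph_1$.

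### 2.1. Partial Concept Classes

A partial concept is a function $h:\mathcal X\to\mathcal Y\cup\{\star\}$. Its support is $\mathrm{supp}(h)=\{x:h(x)\ne\star\}$.

**Definition 2.1** (Disambiguation scheme). A *scheme* $\varphi$ for a partial class $\mathbb H$ assigns to each $h\in\mathbb H$ a total function $\varphi(h)$ that agrees with $h$ on $\mathrm{supp}(h)$. It may use labels outside $\mathcal Y$, which we call *fresh*. We write
$$\bar{\mathbb H}_\varphi=\{\varphi(h):h\in\mathbb H\},\qquad \mathcal Y_\varphi=\{\varphi(h)(x):h\in\mathbb H,\ x\notin\mathrm{supp}(h)\}.$$
The number of labels of $\varphi$ is $|\mathcal Y_\varphi|$.

### 2.2. PAC Learning Problem

**Definition 2.2** (Dimensions). A *pseudo-cube* of dimension $D$ is a nonempty finite set of label vectors of length $D$, none containing $\star$, in which every vector has, for each coordinate, a neighbor differing from it in exactly that coordinate. The *DS-dimension* of a class is the supremum of the $D$ such that its restriction to some $D$ points contains a pseudo-cube (Daniely & Shalev-Shwartz, 2014).

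Points $x_1,\dots,x_D$ are *N-shattered* if the restriction to them contains a product $\prod_s\{y_s,y_s'\}$ with $y_s\ne y'_s$. The *Natarajan dimension* $\mathrm{Ndim}$ is the supremum of such $D$.

Clearly $\mathrm{Ndim}\le\mathrm{DS}$. Fixing one coordinate of a pseudo-cube to a value that occurs there leaves a pseudo-cube on the other coordinates. By induction, a pseudo-cube of dimension $D$ has at least $2^D$ elements. In particular, $\mathrm{DS}=\mathrm{VC}$ for binary partial classes.

**Theorem 2.3** (Brukhim et al., 2022; Xu et al., 2026). *A total or partial multiclass class is PAC learnable if and only if its DS-dimension is finite.*

Accordingly, *learnable* means finite DS-dimension throughout. To avoid measurability conventions, one can read Theorem 2.3 over countably supported distributions. Infinite DS-dimension rules out learning even over finitely supported ones.

We let the disambiguation number of Xu et al. (2026) take infinite values.

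**Definition 2.4** (Disambiguation number).
$$\mathfrak D_d(\mathbb H)=\min\{|\mathcal Y_\varphi|:\mathrm{DS}(\bar{\mathbb H}_\varphi)\le d\},\qquad \mathfrak D(\mathbb H)=\min\{|\mathcal Y_\varphi|:\mathrm{DS}(\bar{\mathbb H}_\varphi)<\infty\}.$$

Private labels give $\mathfrak D(\mathbb H)\le|\mathbb H|$ for every learnable $\mathbb H$.

## 3. Motivating Phenomenon

Countably many labels can do more than name countably many concepts. First, they suffice on every countable domain, even if the class is uncountable.

**Proposition 3.1.** *If $\mathcal X$ is countable and $\mathrm{DS}(\mathbb H)=d<\infty$, then $\mathfrak D_{d+1}(\mathbb H)\le\aleph_0$.*

Hence no countable union of finite examples can settle Question 1. Countably many labels also suffice at the first uncountable size.

**Theorem 3.2.** *If $|\mathcal X|\le\aleph_1$, $|\mathbb H|\le\aleph_1$ and $\mathrm{DS}(\mathbb H)=d<\infty$, then $\mathfrak D_{d+2}(\mathbb H)\le\aleph_0$.*

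In this construction a single label need not identify the concept. Instead, among any three fresh labels of a concept, two determine the third. Both proofs are in Appendix A.

## 4. The Exact Label Complexity of Gap Hamming

For words $a,x\in\Sigma^n$, let $\mathrm{agr}(a,x)=|\{i:a_i=x_i\}|/n$.

**Definition 4.1** (Gap Hamming class). Let $\Sigma$ be infinite and $\mathcal X=\bigcup_{n\ge1}\Sigma^n$. The class $\mathbb G_\Sigma$ consists of the concepts $h_a$, for $a\in\mathcal X$, where
$$h_a(x)=\begin{cases}1,& |x|=|a|\text{ and }\mathrm{agr}(a,x)\ge0.9,\\ 0,& |x|=|a|\text{ and }\mathrm{agr}(a,x)\le0.1,\\ \star,&\text{otherwise.}\end{cases}$$

The pattern $(1,1)$ on two words forces their agreement to be at least $0.8$. The pattern $(1,0)$ forces it to be at most $0.2$. Hence $\mathrm{VC}(\mathbb G_\Sigma)=1$.

**Theorem 4.2** (Exact label complexity). *No scheme with finitely many labels makes $\mathbb G_\Sigma$ learnable. For every infinite $\lambda$,*
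$$\mathfrak D(\mathbb G_\Sigma)\le\lambda\quad\Longleftrightarrow\quad|\Sigma|<\lambda^{+\omega}.$$
*Equivalently, if $|\Sigma|=\aleph_{\delta+m}$, where $\delta$ is zero or a limit ordinal and $m$ is finite, then $\mathfrak D(\mathbb G_\Sigma)=\aleph_\delta$.*

This follows from Theorems 4.4 and 4.9 below.

### 4.1. Upper Bounds of Label Complexity

The *graph* of a word $a\in\Sigma^n$ is $\Gamma_a=\{(i,a_i):i\in[n]\}$.

**Lemma 4.3.** *If $|\Sigma|\le\lambda^{+m}$, then $\Sigma^n$ can be colored with $\lambda$ colors so that the graphs of the words of any one color form a set family of VC-dimension at most $m$.*

Within one color, the agreement with a given word can be estimated from a number of positions that does not depend on $n$. Our scheme outputs $0$ or $1$ when the estimate is decisive. Otherwise it outputs the color.

**Theorem 4.4.** *If $|\Sigma|\le\lambda^{+m}$, then $\mathbb G_\Sigma$ has a scheme with at most $\lambda$ labels and DS-dimension $O((m+1)\log(m+2))$.*

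The proofs are in Appendix B.

### 4.2. Lower Bounds of Label Complexity

The argument has three components.

**Component I: undetectable duplication.** Let $c:\Sigma^r\to\Lambda$ be a coloring of $r$-tuples, with repeated entries allowed. For a finite set $V$ and a map $f:V\to\Sigma$, the *type* of $f$ is the function
$$c_f:V^r\to\Lambda,\qquad c_f(v_1,\dots,v_r)=c(f(v_1),\dots,f(v_r)).$$
The type of $f$ determines the type of $f\circ\sigma$ for every map $\sigma$ into $V$.

**Definition 4.5** (Splitting chain). Let $V_0$ be finite and $V_l=V_0\times\{0,1\}^l$. A *lift* is a map $\sigma:V_l\to V_{l+1}$ with $\sigma(v)\in\{v0,v1\}$ for all $v$. A *splitting chain of length $L$ over $V_0$* is a sequence of injections $f_l:V_l\to\Sigma$, for $0\le l\le L$, such that
$$c_{f_{l+1}\circ\sigma}=c_{f_l}\qquad\text{for every }l<L\text{ and every lift }\sigma.\tag{1}$$

Thus each letter is replaced by two copies. As long as one copy of each letter is used, the coloring cannot tell which copies were chosen.

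**Lemma 4.6.** *A splitting chain of length $L$ over $V_0$ exists in each of the following cases:*

1. *$\Lambda$ is finite and $\Sigma$ is infinite;*
2. *$\Lambda$ is countable, $\Sigma=\mathbb R$, and $c$ is Borel;*
3. *$|\Lambda|\le\lambda$ and $|\Sigma|\ge\lambda^{+m}$, where $m=|V_0|2^{L+1}$.*

The first two cases are standard Ramsey and Baire category arguments. The third is essentially due to Shelah (1977). Appendix C proves all three.

**Component II: private positions.** To change the labels of several words independently, we need each word to share with the target a letter that the other words lack.

**Lemma 4.7.** *Let $n=400D$. Suppose that for every $B\subseteq[n]$ with $|B|\le n/10$ we are given a nonempty set $T_B\subseteq[n]\setminus B$. Then there are $B_1,\dots,B_D$ and $i_1,\dots,i_D$ such that $i_s\in T_{B_t}$ if and only if $s=t$.*

**Component III: descent.** We maintain a target word and a collection of words that receive nonzero labels under it. We then replace private letters of the target by their copies. If this always turns the corresponding labels into $0$, we obtain a shattered set. Otherwise, some word keeps a nonzero label while agreeing with the target in fewer positions. This cannot continue forever, because a word with no agreement has label $0$.

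**Theorem 4.8.** *Let $\varphi$ be a scheme for $\mathbb G_\Sigma$, let $n=400D$, and define $c(a,x)=\varphi(h_a)(x)$ on $\Sigma^{2n}$. If $c$ has a splitting chain of length $n2^n+1$ over $\{0,\dots,n\}$, then the resulting total class has Natarajan dimension at least $D$.*

Lemma 4.7 and Theorem 4.8 are proved in Appendix D. The coloring $c$ takes values in $\mathcal Y_\varphi\cup\{0,1\}$, so cases 1 and 3 of Lemma 4.6 give the following.

**Theorem 4.9.** *A scheme $\varphi$ for $\mathbb G_\Sigma$ yields infinite Natarajan dimension if $\mathcal Y_\varphi$ is finite, or if $|\mathcal Y_\varphi|\le\lambda$ and $|\Sigma|\ge\lambda^{+\omega}$. If $|\mathcal Y_\varphi|\le\lambda$ and $|\Sigma|\ge\lambda^{+m}$, it yields Natarajan dimension $\Omega(\log\log m)$.*

So the trade-off between labels and samples persists among infinite label spaces. If the alphabet lies $m$ cardinals above the label budget, the best DS-dimension is finite, and it tends to infinity with $m$.

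## 5. Limits of the Disambiguation Paradox

### 5.1. No Label Space Suffices

Theorem 4.2 answers Question 1. The answer is the same under a more permissive notion from Alon et al. (2021). A total class *weakly disambiguates* $\mathbb H$ if it realizes every finite sample that $\mathbb H$ realizes.

**Theorem 5.1.** *For every set $\mathcal Y\supseteq\{0,1\}$ there is a binary partial class of VC-dimension one such that every class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ weakly disambiguating it has $\mathrm{Ndim}(\mathcal H)=\mathrm{DS}(\mathcal H)=\infty$.*

The obstruction also occurs in the motivating example of partial learning. Let $\ell_2(\kappa)$ be the real Hilbert space of infinite dimension $\kappa$, and let $0<\gamma<1$. The class $\mathbb M_{\kappa,\gamma}$ is defined on its unit ball and has a concept for each $w$ in that ball. The concept equals $1$ where $\langle w,x\rangle\ge\gamma$, equals $0$ where $\langle w,x\rangle\le-\gamma$, and is undefined elsewhere. The perceptron bound gives $\mathrm{VC}(\mathbb M_{\kappa,\gamma})\le\gamma^{-2}$.

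**Theorem 5.2** (Halfspaces with margin).

1. *If $\gamma\le1/4$ and $\kappa\ge\lambda^{+\omega}$, then $\mathfrak D(\mathbb M_{\kappa,\gamma})>\lambda$.*
2. *If $\kappa<\lambda^{+\omega}$ and $\kappa\le2^\lambda$, then $\mathfrak D(\mathbb M_{\kappa,\gamma})\le\lambda$.*

For $\gamma\le1/4$ and $\kappa\le2^{\aleph_0}$, this determines exactly which infinite label budgets suffice. Both theorems are proved in Appendix E.

### 5.2. Countably Many Labels over the Reals

Call a scheme for $\mathbb G_{\mathbb R}$ with countably many labels *Borel* if the map $(a,x)\mapsto\varphi(h_a)(x)$ is Borel on each $\mathbb R^n\times\mathbb R^n$.

**Theorem 5.3.** *The class $\mathbb G_{\mathbb R}$ satisfies the following.*

1. *Every Borel scheme with countably many labels yields infinite Natarajan dimension.*
2. *Some scheme with countably many labels yields a learnable class if and only if $2^{\aleph_0}<\aleph_\omega$.*

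*Proof.* The first part is Theorem 4.8 combined with case 2 of Lemma 4.6. The second is Theorem 4.2 with $\lambda=\aleph_0$. □

**Corollary 5.4** (Undecidability). *If ZFC is consistent, each of the following statements is independent of it.*

1. *Every learnable partial class with at most continuum many points and concepts has a learnable disambiguation with countably many labels.*
2. *The class $\mathbb G_{\mathbb R}$ has such a disambiguation.*
3. *Halfspaces with margin $1/4$ in $\ell_2(2^{\aleph_0})$ have such a disambiguation.*

*Proof.* Under CH the first statement holds by Theorem 3.2, and it implies the other two. If $2^{\aleph_0}=\aleph_{\omega+1}$, all three fail by Theorems 5.2 and 5.3. Both values of the continuum are consistent with ZFC (Kunen, 1980). □

## 6. Conclusion

Partial concepts are more expressive than total concepts over every fixed label space. Private labels avoid the separation only because their number may grow with the class. For Gap Hamming we determined the required number exactly, and over the reals the sufficiency of countably many labels is undecidable.

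Three questions remain open. The optimal dimension at alphabet size $\lambda^{+m}$ is only located between $\Omega(\log\log m)$ and $O(m\log m)$. Theorem 5.2 gives no lower bound for margins above $1/4$, and it does not cover $2^\lambda<\kappa<\lambda^{+\omega}$. Finally, we do not know whether the first statement of Corollary 5.4 implies CH.

# A. Disambiguation with Countably Many Labels

**Lemma A.1.** *Suppose that $\varphi$ uses only fresh labels off the support. Suppose also that every vector of every pseudo-cube in a restriction of $\bar{\mathbb H}_\varphi$ has at most $t$ fresh entries. Then $\mathrm{DS}(\bar{\mathbb H}_\varphi)\le\mathrm{DS}(\mathbb H)+t$.*

*Proof.* In a pseudo-cube of dimension $D$, choose a vector with the most fresh entries, and fix those entries. This leaves a pseudo-cube of dimension at least $D-t$. By maximality it has no fresh entries, so $\mathbb H$ realizes it. □

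*Proof of Proposition 3.1.* Assume $\mathcal X\subseteq\mathbb N$. Label a point $x\notin\mathrm{supp}(h)$ by a fresh name for the finite set $\mathrm{supp}(h)\cap[0,x)$.

Suppose that a vector of a pseudo-cube has fresh entries at $x_1<x_2$. Its neighbor in direction $x_1$ has the same label at $x_2$, and hence the same support below $x_2$. It therefore has the same label at $x_1$, a contradiction. Apply Lemma A.1 with $t=1$. □

*Proof of Theorem 3.2.* We use the following fact from the classical construction of an Aronszajn tree (Kunen, 1980, Chapter II). There are injections $e_\beta:\beta\to\mathbb N$, for $\beta<\omega_1$, such that any two differ at only finitely many points of their common domain. Consequently,
$$E_x=\{e_\beta|_{[0,x]}:x<\beta<\omega_1\}$$
is countable for every $x<\omega_1$.

Extend the concepts by $\star$ so that $\mathcal X=\omega_1$, and index them as $h_\beta$ by distinct countable ordinals. For each $x$, fix an injection $\mathrm{code}_x$ from the countable set $[0,x]\sqcup(E_x\times\mathbb N^{<\omega})$ into the positive integers. Define
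$$\ell_\beta(x)=\begin{cases}0,&x\in\mathrm{supp}(h_\beta),\\ \mathrm{code}_x(\beta),&x\notin\mathrm{supp}(h_\beta),\ x\ge\beta,\\ \mathrm{code}_x\big(e_\beta|_{[0,x]},(u_j)_{j<e_\beta(x)}\big),&x\notin\mathrm{supp}(h_\beta),\ x<\beta.\end{cases}$$
Here $u_j=\ell_\beta(e_\beta^{-1}(j))$, and $u_j=0$ if $j$ is outside the range of $e_\beta$. The last case is a valid recursion on $e_\beta(x)$. Off the support, assign the fresh label $\perp_{\ell_\beta(x)}$.

Suppose that a vector of a pseudo-cube comes from $h_\beta$ and has fresh entries at three points $x_1,x_2,x_3$, with $x_3$ the largest.

If $x_3\ge\beta$, the label at $x_3$ identifies the concept. The vector then has no neighbor in direction $x_1$, a contradiction.

Otherwise, name $x_1,x_2$ so that $e_\beta(x_1)<e_\beta(x_2)$. Let $h_{\beta'}$ give a neighbor in direction $x_1$. The common label at $x_3$ shows that $\beta'>x_3$ and that $e_{\beta'}=e_\beta$ on $[0,x_3]$. The common label at $x_2$ contains the entry $u_{e_\beta(x_1)}$. Hence $\ell_{\beta'}(x_1)=\ell_\beta(x_1)\ne0$, and the two labels at $x_1$ coincide, again a contradiction.

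Lemma A.1 with $t=2$ completes the proof. □

# B. Upper Bounds of Label Complexity

*Proof of Lemma 4.3.* We may take $\Sigma=\lambda^{+m}$, and we induct on $m$. For $m=0$, give each word its own color.

Let $\chi_m$ be the coloring for $\lambda^{+m}$, and let $\Sigma=\lambda^{+(m+1)}$. For each $\beta\in\Sigma$, choose a map $e_\beta:\Sigma\to\lambda^{+m}$ that is injective and nonzero on $[0,\beta]$ and is zero above $\beta$. Apply it to words letter by letter, and set
$$\chi_{m+1}(a)=\big(\chi_m(e_{a_j}(a))\big)_{j\in[n]}.$$
This uses at most $\lambda^n=\lambda$ colors.

Suppose that the graphs of one color shatter $m+2$ pairs. Let $(j,\beta)$ be one of these pairs with the largest letter. The words of that color with $a_j=\beta$ shatter the other $m+1$ pairs. For each such pair $(i,p)$ we have $p\le\beta$, so $a_i=p$ if and only if $e_\beta(a_i)=e_\beta(p)$. Therefore the graphs of the words $e_\beta(a)$ shatter $m+1$ pairs. These words all have the same $\chi_m$-color, contradicting the induction hypothesis. □

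The next lemma serves both Gap Hamming and halfspaces.

**Lemma B.1** (Rounding). *Let $\mathbb H$ be given by real scores $\rho(h,x)$, with value $1$ where $\rho\ge\gamma$, value $0$ where $\rho\le-\gamma$, and $\star$ elsewhere. Suppose that replacing $\gamma$ by $3\gamma/4$ gives a class of VC-dimension at most $v$. Let $M\ge1\ge\gamma$. Suppose that each $h$ has a color $\chi(h)\in\lambda$ and an associated set $\Gamma_h$, and that the following hold for each color:*

1. *the sets $\Gamma_h$ of that color form a family of VC-dimension at most $m$;*
2. *for each $x$ there is a countably supported signed measure $\nu$, of total variation at most $M$, with $|\rho(h,x)-\nu(\Gamma_h)|\le\gamma/16$ for all $h$ of that color.*

*Then $\mathbb H$ has a scheme with at most $\lambda$ labels and DS-dimension $O\big(v+(m+1)\log((m+2)M/\gamma)\big)$.*

*Proof.* We use the following form of the theorem of Vapnik & Chervonenkis (1971). For a family of VC-dimension at most $m$ and a countably supported probability measure, some multiset of size $\mathrm{poly}(m+1,1/\varepsilon)$ estimates the measure of every member of the family to within $\varepsilon$.

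Apply this to the normalized positive and negative parts of $\nu$, with $\varepsilon=\gamma/(16M)$. We obtain an estimate $\tilde\rho$ with $|\tilde\rho-\rho|\le\gamma/8$. For a fixed color and a fixed $x$, the value $\tilde\rho(h,x)$ depends only on the intersection of $\Gamma_h$ with a fixed test set of size at most $K=\mathrm{poly}(m+1,M/\gamma)$. Define
$$\varphi(h)(x)=\begin{cases}1,&\tilde\rho(h,x)\ge7\gamma/8,\\0,&\tilde\rho(h,x)\le-7\gamma/8,\\ \perp_{\chi(h)},&\text{otherwise.}\end{cases}$$
This extends $h$. Moreover, label $1$ implies $\rho\ge3\gamma/4$, and label $0$ implies $\rho\le-3\gamma/4$.

Consider a pseudo-cube of dimension $D$. If it has no fresh entry, then $D\le v$. Otherwise, fix one fresh entry. This leaves at least $2^{D-1}$ vectors, all arising from concepts of a single color. Each vector is determined by the intersection of $\Gamma_h$ with a fixed set of at most $DK$ test elements. The Sauer–Shelah lemma gives $2^{D-1}\le(DK+1)^m$, which implies the stated bound. □

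*Proof of Theorem 4.4.* Take $\gamma=0.4$. Put $\rho(h_a,x)=\mathrm{agr}(a,x)-1/2$ when the lengths are equal, and $\rho(h_a,x)=0$ otherwise.

The relaxed class has agreement thresholds $0.8$ and $0.2$. On two words, the pattern $(1,1)$ forces agreement at least $0.6$, and $(1,0)$ forces agreement at most $0.4$. So $v=1$.

Color $h_a$ by the length of $a$ and its color from Lemma 4.3. Associate with it the set $\Gamma_a\cup\{o\}$, where $o$ is one new element common to all concepts. This does not change the VC-dimension within a color. For a color of length $n$ and a word $x\in\Sigma^n$, use
$$\nu=\frac1n\sum_{i=1}^n\delta_{(i,x_i)}-\frac12\delta_o.$$
For words of other lengths, use $\nu=0$. These measures represent the scores exactly, so Lemma B.1 applies with $M=3/2$. □

# C. The Construction of Splitting Chains

*Proof of Lemma 4.6.*

**Case 1.** By Ramsey's theorem, $\Sigma$ contains an infinite sequence of distinct letters on which the color of an $r$-tuple depends only on the order and equality pattern of its indices. Order each $V_l$ lexicographically, and let $f_l$ be an increasing map into this sequence. Every lift is increasing, so (1) holds.

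**Case 2.** For a finite $V$, the types partition $\mathbb R^V$ into countably many Borel sets. Call $f\in\mathbb R^V$ *regular* if it is injective and its type class is comeager in some neighborhood of $f$. Each Borel set differs from an open set by a meager set, so the regular maps are comeager.

Start with a regular $f_0$. Given a regular $f_l$, choose an open box $\prod_vI_v$ in which its type class is comeager. Consider the open box of maps $f:V_{l+1}\to\mathbb R$ with $f(v0),f(v1)\in I_v$ for all $v$. For each lift $\sigma$, the map $f\mapsto f\circ\sigma$ is a coordinate projection. Hence the condition $c_{f\circ\sigma}=c_{f_l}$ is comeager in this box. Choose a regular $f_{l+1}$ that satisfies these finitely many conditions.

**Case 3.** We split one element at a time. Let $U_0,\dots,U_t$ be finite sets, where $U_{j+1}$ is obtained from $U_j$ by replacing one element $v$ with two elements $v0,v1$. Let $\iota_0,\iota_1:U_j\to U_{j+1}$ send $v$ to $v0$ and $v1$, respectively, and fix the other elements. Call injections $g_0,\dots,g_t$ defined on these sets *coherent* for $c$ if
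$$c_{g_{j+1}\circ\iota_0}=c_{g_{j+1}\circ\iota_1}=c_{g_j}\qquad(j<t).$$

Splitting all elements of $V_0$, then all elements of $V_1$, and so on, reaches $V_L$ in $t<|V_0|2^L$ steps. Every lift is a composition of maps $\iota_b$. A coherent sequence therefore contains a splitting chain. It suffices to prove the following claim and embed $\Omega$ in $\Sigma$.

*Claim. There are a set $\Omega$ with $|\Omega|\le\lambda^{+2t}$ and well-orders $(<_u)_{u\in U_t}$ of $\Omega$ with the following property. Every coloring $c:\Omega^r\to\Lambda$ has a coherent sequence in which, for each $u\in U_t$, the element $g_t(u)$ is the $<_u$-largest element of $g_t(U_t)$.*

For $t=0$, take $\Omega=U_0$, let $g_0$ be the identity, and let $<_u$ put $u$ last.

Suppose that the claim holds for $t$, and that $v\in U_t$ is split next. Put $\mu=\lambda^{+2t}$ and $G=\mu^+\times\mu^{++}$. Call two elements $(\xi,\zeta),(\xi',\zeta')$ of $G$ a *crossing pair* if $\xi>\xi'$ and $\zeta<\zeta'$. We first show:
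$$G\text{ is not a union of at most }\mu\text{ sets that contain no crossing pair.}\tag{2}$$
Consider any cover of $G$ by at most $\mu$ sets. For each $\zeta$, there are $\xi>\xi'$ such that $(\xi,\zeta)$ and $(\xi',\zeta)$ lie in a common set of the cover. There are at most $\mu^+$ choices for that set together with $\xi,\xi'$. So the same choice occurs for two values $\zeta<\zeta'$. The set then contains the crossing pair $(\xi,\zeta),(\xi',\zeta')$, which proves (2).

Let $\Omega'=\Omega\times G$, so that $|\Omega'|\le\lambda^{+2(t+1)}$. We order its elements $(\eta,\xi,\zeta)$ lexicographically in the following ways:

- for $u\ne v$, compare $\eta$ by $<_u$, then $\xi$, then $\zeta$;
- for $v0$, compare $\eta$ by $<_v$, then $\xi$, then $\zeta$;
- for $v1$, compare $\eta$ by $<_v$, then $\zeta$, then $\xi$.

Given a coloring $c$ on $\Omega'$, define a map $\theta:\Omega\to\Omega'$ with $\theta(\eta)\in\{\eta\}\times G$ by recursion along $<_v$. At stage $\eta$, consider all injections $g:U_t\to\Omega$ such that $g(v)=\eta$ and $g(u)<_v\eta$ for $u\ne v$. There are at most $\mu$ of them. For each such $g$ and each $p\in G$, set
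$$g^p(v)=(\eta,p),\qquad g^p(u)=\theta(g(u))\quad(u\ne v).$$
The type of $g^p$ partitions the values of $p$ into at most $\lambda$ classes. Over all $g$, this gives at most $\mu$ classes. By (2), some $p$ lies in none of the classes that lack a crossing pair. Choose such a $p$ and put $\theta(\eta)=(\eta,p)$.

Apply the induction hypothesis to the pullback of $c$ along $\theta$, obtaining $g_0,\dots,g_t$. Since $\theta$ is injective, the maps $\theta\circ g_j$ are injections coherent for $c$. The map $g=g_t$ was among those considered at stage $\eta=g(v)$. Hence there is a crossing pair $p_0,p_1$ such that $g^{p_0}$ and $g^{p_1}$ both have the type of $\theta\circ g$. Append to the sequence $(\theta\circ g_j)_{j\le t}$ the injection
$$v0\mapsto(\eta,p_0),\qquad v1\mapsto(\eta,p_1),\qquad u\mapsto\theta(g(u))\quad(u\ne v).$$
The resulting sequence is coherent.

It remains to check the orders. For $u\ne v$, the image of $u$ is largest in its order because of its first coordinate. In the orders for $v0$ and $v1$, the first coordinate places the two new images above all the others. Between these two, $p_0$ has the larger $\xi$, and $p_1$ has the larger $\zeta$. So each is largest in its own order. This proves the claim. □

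# D. Lower Bounds of Label Complexity

*Proof of Lemma 4.7.* The double counting below is that of the sampling lemma of Gärtner & Welzl (2001). For $U,W\subseteq[n]$, define
$$P(U)=\bigcup\{T_B:T_B\cap U=\emptyset\},\qquad Q(W)=\{i\in W:T_B\cap W=\{i\}\text{ for some }B\}.$$
If $|Q(W)|\ge D$ for some $W$, then $D$ of its elements and their witnessing sets satisfy the lemma. Suppose that this never happens.

The set $P(U)$ is disjoint from $U$. For $i\notin U$, we have $i\in P(U)$ if and only if $i\in Q(U\cup\{i\})$. With $k=n/20$, it follows that
$$\sum_{|U|=k}|P(U)|=\sum_{|W|=k+1}|Q(W)|\le D\binom n{k+1}.$$
So some $U$ of size $k$ satisfies
$$|P(U)|\le D\,\frac{n-k}{k+1}\le20D=\frac n{20}.$$
The set $B=U\cup P(U)$ has size at most $n/10$. Since $T_B$ avoids $U$, we have $T_B\subseteq P(U)\subseteq B$. But $T_B$ is nonempty and avoids $B$, a contradiction. □

*Proof of Theorem 4.8.* Let $f_0,\dots,f_L$ be the chain, with $L=n2^n+1$. We apply maps to words letter by letter. For $a,x\in V_l^n$, write $c_l(a,x)=c(f_l(a),f_l(x))$. Since $f_l$ is injective, it preserves the set of positions at which two words agree.

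A *state at level $l$* consists of a word $a\in V_l^n$ and words $x_B\in V_l^n$, one for each $B\subseteq[n]$ with $|B|\le n/10$, such that:

- **(a)** the letters $a_1,\dots,a_n$ are distinct, and $a_i$ can occur in $x_B$ only at position $i$;
- **(b)** the agreement set $T_B=\{i:(x_B)_i=a_i\}$ is disjoint from $B$;
- **(c)** $c_l(a,x_B)\ne0$.

The *weight* of the state is $\sum_B|T_B|$, which is at most $n2^n$.

At level $0$, take $a=(1,\dots,n)$. Obtain $x_B$ from $a$ by writing the letter $0$ in the positions of $B$. Each $x_B$ has agreement at least $0.9$ with $a$, so it has label $1$. This is a state.

Now suppose that we have a state at level $l<L$. Every $T_B$ is nonempty by (c), because zero agreement forces the label $0$. Choose $B_1,\dots,B_D$ and $i_1,\dots,i_D$ by Lemma 4.7. By (a), the letter $a_{i_t}$ occurs in $x_{B_s}$ if and only if $s=t$.

For $S\subseteq[D]$, let $\sigma_S$ be the lift that appends $1$ to the letters $a_{i_s}$ with $s\in S$, and appends $0$ to all other letters. Put
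$$a^S=\sigma_S(a),\qquad z_s=\sigma_\emptyset(x_{B_s}),\qquad y_s=c_l(a,x_{B_s})\ne0.$$
If $s\notin S$, then $z_s=\sigma_S(x_{B_s})$. Hence (1) gives
$$c_{l+1}(a^S,z_s)=y_s\qquad\text{whenever }s\notin S.\tag{3}$$

There are two cases.

*Case 1: $c_{l+1}(a^S,z_s)=0$ for all $S$ and all $s\in S$.* By (3), the completions of the concepts $h_{f_{l+1}(a^S)}$ realize all of $\prod_s\{y_s,0\}$ on the points $f_{l+1}(z_s)$. These $D$ points are N-shattered, and we are done.

*Case 2: $c_{l+1}(a^S,z_s)\ne0$ for some $S$ and some $s\in S$.* Form a state at level $l+1$ with target word $a^S$. Use $z_s$ for the index $B_s$, and use $\sigma_S(x_B)$ for every other index $B$.

Condition (a) persists, because the copies of $a_i$ occur only at position $i$. The agreement set for $B_s$ becomes $T_{B_s}\setminus\{i_s\}$, and the other agreement sets are unchanged. So (b) holds, and the weight falls by one. Condition (c) holds for $B_s$ by the case assumption, and for the other indices by (1).

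The weight is nonnegative and starts at no more than $n2^n$. Thus Case 2 cannot occur at all $L$ steps, and Case 1 occurs at some level. □

# E. Weak Disambiguation and Halfspaces

*Proof of Theorem 5.1.* Let $\lambda=2^{|\mathcal Y|+\aleph_0}$ and $|\Sigma|=\lambda^{+\omega}$. Suppose that $\mathcal H$ weakly disambiguates $\mathbb G_\Sigma$. Fix $D$, and put $n=400D$ and $L=n2^n+1$.

Color a $D$-tuple of words of length $n$ by the full restriction of $\mathcal H$ to it:
$$c(x_1,\dots,x_D)=\{(g(x_1),\dots,g(x_D)):g\in\mathcal H\}.$$
This is a coloring of $\Sigma^{Dn}$ with at most $\lambda$ colors. Lemma 4.6 gives a splitting chain of length $L$ over $\{0,\dots,n\}$. Replace each $f_l$ by the map $v\mapsto f_L(v1\cdots1)$. This preserves all types, and now $f_{l+1}(v1)=f_l(v)$.

Let $a^*=(f_0(1),\dots,f_0(n))$. There are finitely many words of length $n$ over $f_L(V_L)$. Choose $g\in\mathcal H$ that agrees with $h_{a^*}$ on those that lie in its support.

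Define states as in Appendix D, with two changes. The target word at level $l$ is always the one with $a_i=i1\cdots1$, so that $f_l(a)=a^*$. Condition (c) becomes $g(f_l(x_B))\ne0$. The same initial state works, and every $T_B$ is again nonempty.

Given a state at level $l<L$, choose $B_s$ and $i_s$ by Lemma 4.7. Let $\tau_S$ be the lift that appends $0$ to the letters $a_{i_s}$ with $s\in S$, and appends $1$ to all other letters. Put
$$z_s=f_l(x_{B_s}),\qquad z'_s=f_{l+1}(\tau_{\{s\}}(x_{B_s})).$$
The word $f_{l+1}(\tau_S(x_{B_s}))$ equals $z'_s$ if $s\in S$, and equals $z_s$ otherwise. By (1), $\mathcal H$ has the same restriction to each of these $2^D$ tuples as it has to $(z_1,\dots,z_D)$. Evaluating $g$ on them shows that
$$\prod_{s=1}^D\{g(z_s),g(z_s')\}\subseteq\mathcal H|_{(z_1,\dots,z_D)}.$$

If $g(z'_s)=0$ for every $s$, the points $z_s$ are N-shattered. Otherwise, choose $s$ with $g(z'_s)\ne0$. Lift $x_{B_s}$ by $\tau_{\{s\}}$, and lift all other words by $\tau_\emptyset$. This gives a state whose weight is smaller by one. As before, the first alternative must eventually occur. Since $D$ was arbitrary, $\mathrm{Ndim}(\mathcal H)=\infty$. □

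*Proof of Theorem 5.2.*

**Part 1.** Take $|\Sigma|=\kappa$, and index an orthonormal basis of $\ell_2(\kappa)$ by $(\mathbb N\times\Sigma)\cup\{o\}$. For words $a,x$ of length $n$, put
$$u_x=\frac1{\sqrt n}\sum_{i=1}^n\mathbf e_{(i,x_i)},\qquad \hat x=\frac{u_x+\mathbf e_o}{\sqrt2},\qquad w_a=\frac{u_a-\mathbf e_o/2}{\sqrt{5/4}}.$$
These are unit vectors, and
$$\langle w_a,\hat x\rangle=\frac{\mathrm{agr}(a,x)-1/2}{\sqrt{5/2}}.$$
Since $0.4/\sqrt{5/2}>1/4$, the halfspace concept of $w_a$ takes the value $h_a(x)$ at $\hat x$ whenever $x\in\mathrm{supp}(h_a)$. The map $x\mapsto\hat x$ is injective. So every scheme for $\mathbb M_{\kappa,\gamma}$ with at most $\lambda$ labels induces one for $\mathbb G_\Sigma$, with at most $\lambda$ labels and no larger Natarajan dimension. Apply Theorem 4.9.

**Part 2.** Choose $m$ with $\kappa\le\lambda^{+m}$, and put $\eta=\gamma/32$. Index an orthonormal basis by a set $\Sigma\subseteq\{0,1\}^\lambda$. For each concept, choose a parameter $w$ and an approximation
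$$\tilde w=\sum_{i=1}^nq_i\mathbf e_{a_i},\qquad \|\tilde w\|\le1,\qquad\|w-\tilde w\|\le\eta,$$
where $n\ge1$, the $q_i$ are rational, and the $a_i$ are distinct.

Finitely many of the $\lambda$ binary coordinates distinguish the $a_i$. Hence there is a map $\pi:\Sigma\to[n]$ that depends on finitely many coordinates and satisfies $\pi(a_i)=i$. There are only $\lambda$ maps of this kind. Color the concept by $n$, $(q_i)$, $\pi$, and the color of the word $a$ from Lemma 4.3. Associate with it the set $\Gamma_a$. This uses at most $\lambda$ colors and satisfies the first condition of Lemma B.1.

For a fixed color and a point $x$, define
$$\nu=\sum_{p\in\Sigma:\ |x_p|\ge\eta|q_{\pi(p)}|}q_{\pi(p)}\,x_p\,\delta_{(\pi(p),p)}.$$
This measure has countable support, and its total variation is at most $\sum_px_p^2/\eta\le1/\eta$. For every concept of this color,
$$|\langle\tilde w,x\rangle-\nu(\Gamma_a)|\le\sum_{i:\ |x_{a_i}|<\eta|q_i|}|q_ix_{a_i}|\le\eta\sum_iq_i^2\le\eta.$$
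Therefore $|\langle w,x\rangle-\nu(\Gamma_a)|\le2\eta=\gamma/16$. Lemma B.1 applies with $\rho=\langle w,x\rangle$, $M=32/\gamma$ and $v\le16/(9\gamma^2)$. It gives a learnable disambiguation with at most $\lambda$ labels. □
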